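\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\title{\textbf{Double-Spending Many Victims:\\ Limits of Retaliation When Readiness Is Private}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moroz, Aronoff, Narula and Parkes (2020) showed that the threat of a counterattack deters a double-spend of size $v$ when the victim's reputation cost exceeds $\g v$, where the price falls linearly by $\g$ per reorganization. They left open whether several victims of one attack can coordinate a defense. We bound what coordination can achieve when each victim is unable to respond with probability $\eps$, and learns this privately when the attack occurs. Coordination protocols may use a mediator and binding contracts. They must start after the attack, be funded voluntarily by the victims, restore all payments or none, and exchange no money with the attacker.

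Let $c$ be the cost of a reorganization. If the rate of readiness is uncertain, with a $\mathrm{Beta}(a,b)$ distribution where $b\ge1$, and $v<c/(2a\g)$, then no finite reputation cost suffices: an attack on enough victims is profitable in every equilibrium of every protocol. If readiness is independent, $\eps\le\min\{1/2,c/v\}$, and the price falls linearly, then the reputation cost that the best protocols need in order to deter attacks on any number of victims is
\[
\Big(\frac14+o(1)\Big)\sqrt{\frac{\eps\,c\,v}{(1-\eps)\,\g\ln(1/\g)}}\qquad\text{as }\g\to0 .
\]
This requirement diverges in the limit in which the single-victim requirement vanishes.
\end{abstract}

\section{Introduction}

A Proof-of-Work (PoW) blockchain treats the chain with the most work as the true history~\cite{Nakamoto}. Anyone who rents enough hashrate can therefore reverse a payment by publishing a heavier chain, an event called a \emph{reorg}. Block rewards refund much of the rental, so such a double-spend can be cheap~\cite{Budish}.

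Moroz, Aronoff, Narula and Parkes~\cite{Moroz} observed that the victim can rent hashrate too. In their \emph{Retaliation game}, an attacker and a defender take turns paying $c$ to reorg a payment of size $v$. Each reorg lowers the price of the coin, and a defender who ends up losing also bears a reputation cost $r$. When the price falls by a fraction $\g$ of its initial level per reorg, the condition
\begin{equation}\label{eq:moroz}
r>\g v
\end{equation}
gives a subgame perfect equilibrium without attack~\cite[Theorem 3.2]{Moroz}. If reorgs barely move the price, a very small reputation cost is enough.

One reorg can reverse many payments, and Moroz et al.\ close by raising the question of whether the victims could then defend themselves jointly. There is reason for optimism. If $N$ victims act as one defender, with value $Nv$ and reputation cost $Nr$, condition~\eqref{eq:moroz} is unchanged, and each victim pays only $c/N$ per counterattack.

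We show that this reasoning fails after one change to the model. Counterattacks are hard to carry out~\cite{Bonneau,Moroz}, so we let each victim turn out to be \emph{unready} with probability $\eps$. A ready victim can then pose as an unready one and leave the bill to the others. To make victims pay, a protocol must sometimes let them all suffer when too few respond. The simplest way to do this is to let the theft stand, but an attacker who has stolen $Nv$ needs a success probability of only about $c/(Nv)$.

\paragraph{Our Contributions.} We consider every protocol that starts after the attack, is funded by voluntary payments from the victims, restores all payments or none, and exchanges no money with the attacker. Our lower bounds hold in every equilibrium of every such protocol, over any number of rounds. They allow the victims to sign binding contracts, and they need no commitment by the attacker.

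First, we show that no reputation cost suffices when the rate of readiness is uncertain. Suppose that this rate has a $\mathrm{Beta}(a,b)$ distribution with $b\ge1$, and that $v<c/(2a\g)$. Then for every $r$, an attack on sufficiently many victims cannot be deterred (Theorem~\ref{thm:beta}). For $b=1$, $a\ge2$ and $\eps v\le c<v+r$, we determine the largest total that can be protected as $\g\to0$. It is $c+(v+r)(1-\eps)/\eps$, so it depends on the stake of a single victim, however many victims there are (Corollary~\ref{cor:total}).

Second, we find the sharp replacement for~\eqref{eq:moroz} when readiness is independent, $\eps\le\min\{1/2,c/v\}$, and the price falls linearly. As $\g\to0$, the reputation cost needed to deter attacks on any number of victims is asymptotic to
\begin{equation}\label{eq:rstar}
r^*=\frac14\sqrt{\frac{\eps\,c\,v}{(1-\eps)\,\g\ln(1/\g)}}
\end{equation}
(Theorem~\ref{thm:sharp}). The protocol that attains this bound uses binding contracts and controls all counterattacks. When turnout is unusually low, it draws the attacker into a long war and concedes only after the fighting has used up the attacker's gain.

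Third, we separate two assumptions that serve equally well for one victim: a falling price, and a constant price with rising reorg costs. Under the second, if costs grow at most geometrically, no reputation cost suffices even when readiness is independent (Theorem~\ref{thm:cost}).

\medskip
Section~\ref{sec:model} defines the model and proves the basic inequalities. Section~\ref{sec:limits} proves the three results and reviews the assumptions. Section~\ref{sec:discussion} discusses their consequences, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Related Work}

\subsubsection{Majority Attacks and Retaliation}

Budish (2018)~\cite{Budish} argues that the net cost of a majority attack is low, and Gans and Halaburda (2023)~\cite{Gans} show that it can be negative. Bonneau (2016)~\cite{Bonneau} mentions counterattacks and the burden they place on recipients. The closest work is Moroz et al.\ (2020)~\cite{Moroz}, from which we take the game, the payoffs and the question.

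Two later papers qualify that analysis. Aronoff and Ardis (2023)~\cite{ADESS} point out that a symmetric variant of the game has many equilibria, and propose to change the fork-choice rule. Newman (2023)~\cite{Newman} notes that deterrence can fail if the attacker profits from a fall in price. Both discussions concern one defender. Newman's main result, that small miners are cheap to bribe because they are rarely pivotal, rests on the same economic force as ours, applied to miners under a particular bribery scheme. Outside blockchains, Che, Huang and Lim (2026)~\cite{Che} study an aggressor who confronts several victims in sequence. We know of no earlier bound on what arbitrary coordination among victims can achieve in the Retaliation game.

\subsubsection{Public Goods and Pivotal Players}

A counterattack is a public good, as in the Volunteer's Dilemma of Diekmann (1985)~\cite{Diekmann}. Our Lemma~\ref{lem:pivot} is the standard bound on voluntary payments by virtual values or pivot probabilities. It goes back to G\"uth and Hellwig (1986)~\cite{Guth} and Mailath and Postlewaite (1990)~\cite{MP}; see also Al-Najjar and Smorodinsky (2000)~\cite{ANS}. Chamberlain and Rothschild (1981)~\cite{CR} show for elections that an uncertain rate reduces pivot probabilities to order $1/N$, and Theorem~\ref{thm:beta} uses the same effect.

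The impossibility theorem of Mailath and Postlewaite concerns a cost proportional to $N$, whereas the cost of a counterattack is fixed. For that case the known results with independent types are positive: Hellwig (2003)~\cite{Hellwig} and Xi and Xie (2021)~\cite{Xi} obtain asymptotically efficient provision. Our tests for low turnout resemble the threshold rules of Xi and Xie. Deterrence differs from provision in two ways. It depends on how fast the probability of failure vanishes, and the cost of provision is itself chosen by an opponent who can fight back. The idea of a costly war triggered by a statistical test is due, in the setting of cartels, to Green and Porter (1984)~\cite{GP}.

\section{A Model of Retaliation With Many Victims}\label{sec:model}

\subsection{Model}

We keep the payoffs of~\cite{Moroz} and replace the defender by $N\ge1$ victims.
\begin{itemize}
\item Each victim has received a payment worth $v>0$, and $V=Nv$ is the total. The payments are reversed and restored together.
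\item Each reorg costs $c>0$. The attacker makes the first at time $0$. The victims may counterattack at odd times, and the attacker may attack again at even times. The game ends when the side to move declines.
\item The price after $t$ reorgs is $\phi(t)\ge0$, where $\phi(0)=1$, $\phi(1)>0$, and $0\le\phi(t)-\phi(t+1)\le\g$ for all $t$. The \emph{linear path} is $\phi(t)=\max(1-\g t,0)$.
\item Let $T\ge1$ be the total number of reorgs. If $T$ is odd, the theft stands: the attacker receives $\phi(T)V$ and each victim receives $-r$, where $r>0$. If $T$ is even, each victim receives $\phi(T)v$. The attacker pays $c\lceil T/2\rceil$, and the counterattacks cost $c\floor{T/2}$.
\end{itemize}
The best outcome for the victims is $T=2$. Relative to it, each victim has the \emph{loss}
\[
\ell(T)=\begin{cases} w:=\phi(2)v+r & \text{if $T$ is odd,}\\ (\phi(2)-\phi(T))\,v & \text{if $T$ is even,}\end{cases}
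\]
not counting payments. Note that $0\le\ell(T)\le w$.

\paragraph{Readiness.} Just after the first attack, nature draws a rate $p$ and makes each victim ready independently with probability $p$. Each victim observes only its own status, and the attacker observes none of the draw. Let $k$ be the number of ready victims, let $\eps=1-\E p\in(0,1)$, and let $\lambda=(1-\eps)/\eps$. We study two cases. Under \emph{independent readiness}, $p=1-\eps$. Under an \emph{uncertain rate}, $p\sim\mathrm{Beta}(a,b)$ with $a>0$ and $b\ge1$. In the second case $\eps=b/(a+b)$, and both $\eps$ and the variance of $p$ can be arbitrarily small.

\paragraph{Protocols.} A \emph{protocol} is any extensive-form game that begins after this draw and determines, at each odd time, whether there is a counterattack. It may involve a trusted mediator, lotteries, public or private messages among all parties, and binding contracts. The attacker chooses freely at each even time. The protocol charges victim $i$ a net payment $x_i$, and victim $i$ minimizes the expectation of $\ell(T)+x_i$. We require the following.
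\begin{enumerate}
\item \emph{Silence is free.} Each victim has a silent strategy, under which $x_i\le0$. Unready victims must play it and ready victims may. The rules of the protocol depend on actions, and not directly on readiness.
\item \emph{The victims pay.} We have $\sum_i x_i\ge c\floor{T/2}$.
\item \emph{No settlement.} The attacker neither makes nor receives transfers.
\end{enumerate}

By an \emph{equilibrium} we mean a Bayes--Nash equilibrium of the protocol with integrable payments. For an equilibrium, write
\[
F=\Pr(T\text{ odd}),\qquad C=c\,\E\floor{T/2},
\]
and let $\pi$ be the attacker's expected profit, including the cost of the first attack. The attacker can guarantee $-c$ by never attacking again, so $\E T<\infty$.

An attack on $N$ victims is \emph{deterrable} if some protocol has some equilibrium with $\pi\le0$. The protocol may depend on $N$ and on all other parameters. If the attack is not deterrable, then whichever protocol follows it, the attacker launches it in every subgame perfect equilibrium.

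\subsection{Analysis}

We first check that unreadiness does no harm when it can be observed.

\begin{lemma}[Observable readiness]\label{lem:public}
Suppose that $\eps v\le c$, and that either readiness is independent with $\eps\le1/2$, or $p\sim\mathrm{Beta}(a,1)$ with $a\ge2$. Then for every $N$,
\begin{equation}\label{eq:none}
\Pr(k=0)\le \eps/N\le c/V .
\end{equation}
If also $w\ge c$, every attack would be deterrable if the set of ready victims were public.
\end{lemma}
\begin{proof}
In the first case $\Pr(k=0)=\eps^N\le\eps2^{1-N}\le\eps/N$. In the second, $\Pr(k=0)=\prod_{i=1}^N i/(i+a)$. The first factor is $\eps$, and for $i\ge2$ the $i$th factor is at most $(i-1)/i$. This gives~\eqref{eq:none}.

With public readiness, offer the ready victims a contract to answer every attack and split the cost equally. There is no counterattack unless all of them sign. Facing the contract, the attacker quits at time $2$. A ready victim pays at most $c$ by signing and loses $w$ by refusing, so it is an equilibrium for all to sign. Then $\pi=\phi(1)V\Pr(k=0)-c\le0$.
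\end{proof}

With private readiness, a victim pays only for the effect that its silence would have on the outcome. Let $\mu_j>0$ be the probability that the set of ready victims equals a given set of size $j$, let $\mu_{N+1}=0$, and define the random variable
\[
Y=(N-k)\frac{\mu_{k+1}}{\mu_k}-k .
\]

\begin{lemma}[Funding bound]\label{lem:pivot}
In every equilibrium of every protocol, $C\le\E[Y\ell(T)]$.
\end{lemma}
\begin{proof}
Let $h(S)$ be the expectation of $\ell(T)$ when the set of ready victims is $S$. Suppose that victim $i$ deviates to silence. Given $S\ni i$, play then has the same distribution as equilibrium play given $S\setminus\{i\}$, and $i$ pays at most $0$. The deviation is not profitable, and $x_i\le0$ whenever $i$ is unready. Therefore
\begin{equation}\label{eq:ic}
\E x_i\le\sum_{S\ni i}\mu_{|S|}\big(h(S\setminus\{i\})-h(S)\big).
\end{equation}
Sum over $i$. The left side is at least $C$. On the right side, the coefficient of $h(S)$ is $(N-|S|)\mu_{|S|+1}-|S|\mu_{|S|}$, so the sum is $\E[Y\ell(T)]$.
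\end{proof}

Under independent readiness,
\begin{equation}\label{eq:Yind}
Y=\lambda(N-k)-k
\end{equation}
is a sum of $N$ independent, identically distributed, bounded variables with mean $0$ and variance $\lambda$. Under an uncertain rate, $\mu_j=B(j+a,N-j+b)/B(a,b)$, where $B$ is the Beta function. Hence $Y=-N$ if $k=N$, and
\begin{equation}\label{eq:Ybeta}
Y=\frac{(N-k)(k+a)}{N-k-1+b}-k\le a\qquad\text{if }k<N,
\end{equation}
with equality when $b=1$.

The next lemma accounts for wars of any length. The victims can make the attacker spend more, or drive down the price, only by spending more themselves.

\begin{lemma}[Cost of a war]\label{lem:account}
In every equilibrium of every protocol,
\begin{align}
C&\ge c(1-F),\label{eq:a1}\\
\E\,\ell(T)&\le wF+\frac{2\g v}{c}\,C,\label{eq:a2}\\
\pi&=V\,\E[\phi(T);\,T\text{ odd}]-cF-C\label{eq:a3}\\
&\ge(\phi(1)V-c)F-\Big(1+\frac{2\g V}{c}\Big)C.\label{eq:a4}
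\end{align}
\end{lemma}
\begin{proof}
If $T$ is even, then $\floor{T/2}\ge1$ and $\ell(T)\le\g v(T-2)\le2\g v\floor{T/2}$. This gives~\eqref{eq:a1} and~\eqref{eq:a2}. Equation~\eqref{eq:a3} follows from $\lceil T/2\rceil=\floor{T/2}+\mathbf 1\{T\text{ odd}\}$. If $T$ is odd, then $\phi(T)\ge\phi(1)-2\g\floor{T/2}$, which gives~\eqref{eq:a4}.
\end{proof}

Our upper bounds use \emph{sign-up protocols}. The victims simultaneously sign or stay silent. The mediator then announces a plan, chosen at random as a function of the number of signers, and the signers split the cost of all counterattacks equally. There are three kinds of plan.
\begin{itemize}
\item \emph{Surrender.} Do not counterattack, so that $T=1$. This plan must be chosen if nobody signs.
\item \emph{Resist.} Answer every attack. The attacker quits at once, so $T=2$.
\item \emph{War$(j,q)$}, for an integer $j\ge1$ and $q\in(0,1]$ with $q\,\phi(2j+1)V=cj$. Answer every attack, except that at time $2j+1$ a fresh lottery concedes with probability $q$. The attacker fights at times $2,4,\dots,2j$ and quits afterwards. Thus $T=2j+1$ with probability $q$, and $T=2j+2$ otherwise.
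\end{itemize}

\begin{lemma}[Implementation]\label{lem:impl}
Consider a sign-up protocol in which all ready victims sign and the attacker responds as described. If $C\le\E[Y\ell(T)]$, this is an equilibrium, and
\[
\pi=\phi(1)V\Pr(\text{Surrender})-c .
\]
\end{lemma}
\begin{proof}
Under Resist, or after the lottery in a War, further attacks cannot succeed. At time $2s\le2j$ in a War, fighting until the lottery costs $c(j-s+1)$ and yields $cj$ in expectation, while stopping earlier yields nothing. So the attacker acts optimally at every history, and its expected payoff from time $2$ onwards is zero under both plans. This gives the formula for $\pi$.

A ready victim's only deviation is silence, which is unprofitable exactly when~\eqref{eq:ic} holds. By symmetry, the two sides of~\eqref{eq:ic} are $C/N$ and $\E[Y\ell(T)]/N$.
\end{proof}

\begin{corollary}[Deterrence without war]\label{cor:test}
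Let $G\supseteq\{k=0\}$ be an event determined by $k$ and the mediator's coins. If $\Pr(G)\le c/V$ and $w\,\E[Y;G]\ge c(1-\Pr(G))$, then the attack is deterrable. When $\Pr(G)=c/V$, the second condition reads $w\,\E[Y\mid G]\ge V-c$.
\end{corollary}
\begin{proof}
Choose Surrender on $G$ and Resist otherwise, and apply Lemma~\ref{lem:impl}.
\end{proof}

\section{The Limits of Coordination}\label{sec:limits}

\subsection{Equilibrium Analysis With an Uncertain Rate}

By~\eqref{eq:Ybeta}, all the victims together pay at most $a$ times the expected loss of one of them. This bound does not grow with $N$, while the amount stolen does.

\begin{theorem}[No reputation cost suffices]\label{thm:beta}
Let $p\sim\mathrm{Beta}(a,b)$ with $b\ge1$, and suppose that $\theta:=2a\g v/c<1$. Let $r>0$ be arbitrary, and put $K=aw/(1-\theta)$.
\begin{enumerate}
\item[(a)] For every $N$, in every equilibrium of every protocol, the theft stands with probability at least $c/(c+K)$.
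\item[(b)] The attack is not deterrable if $(\phi(1)-2\g K/c)\,V>c+K$.
\item[(c)] For every price path there are $N_0$ and $\zeta>0$ such that, for all $N\ge N_0$, every equilibrium of every protocol has $\pi\ge\zeta N$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $Y\le a$ and $\ell\ge0$, so Lemma~\ref{lem:pivot} and~\eqref{eq:a2} give $C\le a\,\E\ell(T)\le awF+\theta C$. Hence
\begin{equation}\label{eq:CKF}
C\le KF .
\end{equation}
Together with~\eqref{eq:a1}, this proves (a). Substituting~\eqref{eq:CKF} into~\eqref{eq:a4} gives
\[
\pi\ge F\big[(\phi(1)-2\g K/c)V-c-K\big],
\]
which proves (b).

For (c), we first note that in equilibrium the attacker almost surely does not fight at a time $t\ge2$ with $\phi(t+1)=0$. All later prices would be zero, so quitting at the first such time saves at least $c$ and forgoes nothing. Since $\phi(1)>0$, it follows that $\phi(T)>0$ almost surely when $T$ is odd.

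By~\eqref{eq:CKF}, $\E[\floor{T/2}\mid T\text{ odd}]\le K/c$. By Markov's inequality, given that $T$ is odd, we have $T\le4K/c+1$ with probability at least $1/2$. Let $\phi_*$ be the smallest positive value of $\phi(t)$ over integers $1\le t\le 4K/c+1$. Then~\eqref{eq:a3} gives
\[
\pi\ge F\,(\phi_*V/2-c-K).
\]
Neither $K$ nor $\phi_*$ depends on $N$, so (c) follows from (a).
\end{proof}

The theorem allows $r>c$, in which case a lone defender in~\cite{Moroz} is willing to fight at every turn. An attacker who chooses the size of its payments can always meet the condition $\theta<1$. For $b=1$, part (b) has a matching protocol.

\begin{theorem}[Safety condition]\label{thm:betaup}
Let $p\sim\mathrm{Beta}(a,1)$ with $a\ge2$, and suppose that $\eps v\le c\le w$. Every attack with $V\le c+aw$ is deterrable.
\end{theorem}
\begin{proof}
We have $\Pr(k<N)=1-\E p^N=N/(N+a)$. By~\eqref{eq:none}, the mediator can choose an event $G$ with $\{k=0\}\subseteq G\subseteq\{k<N\}$ and probability $f=\min\{c/V,\,N/(N+a)\}$. On $G$ we have $Y=a$, so Corollary~\ref{cor:test} requires $awf\ge c(1-f)$. If $f=c/V$, this is $aw\ge V-c$. If $f=N/(N+a)$, it is $Nw\ge c$. Both hold.
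\end{proof}

\begin{corollary}[Largest safe total]\label{cor:total}
Let $p\sim\mathrm{Beta}(a,1)$ with $a\ge2$, fix $N$ and $\eps v\le c<v+r$, and put
\[
V^*=c+\frac{1-\eps}{\eps}(v+r).
\]
For all sufficiently small $\g$, the attack is deterrable if $V<V^*$, and is not deterrable if $V>V^*$.
\end{corollary}
\begin{proof}
Here $a=(1-\eps)/\eps$. As $\g\to0$ we have $\phi(1)\to1$, $w\to v+r$ and $K\to a(v+r)$. Apply Theorems~\ref{thm:betaup} and~\ref{thm:beta}(b).
\end{proof}

For example, take $v=r=10{,}000$, $c=5{,}000$, the linear path with $\g=0.01$, and $p\sim\mathrm{Beta}(4,1)$. Victims are ready $80\%$ of the time, and $r$ is one hundred times the threshold in~\eqref{eq:moroz}. Then $w=19{,}800$, $\theta=0.16$ and $K\approx94{,}286$. An attack on at most $8$ victims is deterrable, and an attack on $17$ or more is not. With $17$ victims, the chance that none is ready is $1/5985$, yet under every protocol the theft stands more than $5\%$ of the time.

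\subsection{Equilibrium Analysis With Independent Readiness}

When the rate is known, low turnout is better evidence of free riding, and a finite reputation cost can be enough. We now determine how large it must be.

\begin{theorem}[Sharp reputation threshold]\label{thm:sharp}
Fix $c$, $v$, $0<\eps\le\min\{1/2,c/v\}$ and $\delta\in(0,1)$. Let readiness be independent, let the price path be linear, and define $r^*$ by~\eqref{eq:rstar}. The following hold for all sufficiently small $\g>0$.
\begin{enumerate}
\item[(a)] If $r\le(1-\delta)r^*$, the attack on $N=\lceil c/(2\g v)\rceil$ victims is not deterrable.
\item[(b)] If $r\ge(1+\delta)r^*$, the attack on $N$ victims is deterrable for every $N\ge1$.
\end{enumerate}
\end{theorem}

Throughout this subsection we write
\[
L=\ln(1/\g),\qquad W=\frac{c}{2\g},\qquad\text{so that}\qquad r^*=\sqrt{\frac{vW}{8\lambda L}} .
\]
The quantity $W$ is roughly what each side spends in a war that drives the price to zero.

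The constant in $r^*$ arises as follows. A war that lowers the price by $x$ costs each side about $xW$ and leaves a prize of $(1-x)V$. The attacker breaks even when each side has spent $VW/(V+W)$. At this cost, the victims can inflict the loss $w$ on themselves without rewarding the attacker. The threat raises about $w\sqrt{2\lambda NL}$ per unit of probability that it is carried out. The ratio of cost to revenue is largest at $V=W$, where the two are equal if $w=r^*$.

We use two estimates for the sum~\eqref{eq:Yind}.

\begin{lemma}[Binomial tails]\label{lem:tail}
Fix $\eps$. Let $N\to\infty$ and $z\to\infty$ with $z=O(\sqrt{\ln N})$, and put $y=z\sqrt{\lambda N}$. Then
\[
\Pr(Y\ge y)=e^{-(1+o(1))z^2/2},\qquad \E(Y-y)^+\le\sqrt{\lambda N}\,e^{-(1-o(1))z^2/2}.
\]
\end{lemma}
\begin{proof}
The variable $Y/\sqrt{\lambda N}$ is a standardized binomial. Its tail at $z$ is asymptotic to the standard normal tail when $z\to\infty$ and $z=o(N^{1/6})$~\cite[Section VII.6]{Feller}. This gives the first estimate. For the second, let $u=z/\sqrt{\lambda N}\to0$. The summands of $Y$ are bounded, with mean $0$ and variance $\lambda$, so $\ln\E e^{uY}=(1+o(1))z^2/2$. Now use $(Y-y)^+\le u^{-1}e^{u(Y-y)}$ and $uy=z^2$.
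\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
All $o(1)$ terms refer to $\g\to0$, and are uniform over $r$, protocols and equilibria. We have $V=(1+o(1))W$ and $w\le v+r\le(1-\delta+o(1))r^*$. Let $y=(1+\delta)\sqrt{2\lambda NL}$. Since $0\le\ell\le w$, Lemma~\ref{lem:pivot} and~\eqref{eq:a2} give
\begin{equation}\label{eq:split}
C\le y\,\E\ell(T)+w\,\E(Y-y)^+\le ywF+\frac{2\g vy}{c}\,C+w\,\E(Y-y)^+ .
\end{equation}
We bound the three terms on the right. For the first,
\[
yw\le(1-\delta^2+o(1))\sqrt{\frac{2\lambda LW}{v}}\sqrt{\frac{vW}{8\lambda L}}=(1-\delta^2+o(1))\frac W2 .
\]
For the second, $\g y=O(\sqrt{\g L})=o(1)$. For the third, both $w$ and $\sqrt N$ are $O(\g^{-1/2})$, so Lemma~\ref{lem:tail} gives
\[
w\,\E(Y-y)^+\le\g^{-1+(1+\delta)^2-o(1)}=o(1).
\]
By~\eqref{eq:a1} we have $C+cF\ge c$, so the third term is at most $o(1)(C+cF)$. Rearranging~\eqref{eq:split},
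\[
C\le(1-\delta^2+o(1))\,\frac W2\,F .
\]
In particular $F>0$, since $C$ and $F$ cannot both vanish. Finally $2\g V/c=V/W=1+o(1)$, so~\eqref{eq:a4} gives
\[
\pi\ge(1-o(1))WF-(2+o(1))C\ge(\delta^2-o(1))WF>0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Suppose that the claim fails. Then there is a sequence $\g\to0$, with values $r\ge(1+\delta)r^*$ and $N$ depending on $\g$, along which no attack is deterrable. Passing to a subsequence, we may assume that $N$ is constant or tends to infinity, and that the same case and subcase below applies throughout. We show that the attack is eventually deterrable. Note that $w\ge(1+\delta)r^*\to\infty$. We may assume $V>c$, since otherwise $\pi\le0$ even without a counterattack.

\medskip
\noindent(Case 1: $V\le W/6$.) Let $G$ be the event of probability $c/V$ on which $Y$ takes its largest values, with the mediator randomizing at the boundary. By~\eqref{eq:none} and~\eqref{eq:Yind}, $G$ contains $\{k=0\}$. By Corollary~\ref{cor:test}, it suffices to show that $w\,\E[Y\mid G]\ge V$.

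If $N$ is constant, then $\E[Y\mid G]$ is a positive constant, because $Y$ is nonconstant with mean $0$ and $\Pr(G)<1$. Since $w\to\infty$, we are done.

If $N\to\infty$, Lemma~\ref{lem:tail} gives $\Pr(Y\ge0.9\sqrt{2\lambda N\ln N})=N^{-0.81+o(1)}$, which eventually exceeds $c/V$. So $Y\ge0.9\sqrt{2\lambda N\ln N}$ on $G$. The function $(\ln x)/x$ is decreasing for $x\ge3$. We also have $N\le W/(6v)$ and $\ln(W/(6v))=(1+o(1))L$. Therefore
\[
\frac{w\,\E[Y\mid G]}{V}\ge\frac{0.9\,r^*}{v}\sqrt{\frac{2\lambda\ln N}{N}}
\ge(0.9-o(1))\frac{r^*}{v}\sqrt{\frac{12\lambda vL}{W}}=(0.9-o(1))\sqrt{\tfrac32}>1 .
\]

\medskip
\noindent(Case 2: $V>W/6$.) We first construct a War. Put
\[
H=\frac{VW}{V+W},\qquad J=\frac{(1-\g)H}{c},\qquad j=\floor J,\qquad\tau=2j+1 .
\]
Then $W/7\le H\le\min\{W,\sqrt{VW}/2\}$. In particular $j\to\infty$ and $cj=(1-o(1))H$. The number $J$ solves $(1-\g-2\g J)V=cJ$, so $(1-\g\tau)V=cJ+2\g(J-j)V$. This is positive, so $\phi(\tau)=1-\g\tau$ and
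\begin{equation}\label{eq:price}
cj\le\phi(\tau)V\le H+2\g V .
\end{equation}
Hence $q=cj/(\phi(\tau)V)$ lies in $(0,1]$, and War$(j,q)$ is a valid plan. Under this plan each victim has expected loss
\[
\bar\ell=qw+(1-q)\big(\phi(2)-\phi(\tau+1)\big)v .
\]

Let $z=(1-\delta/2)\sqrt{2L}$ and $y=z\sqrt{\lambda N}$. The mediator chooses Surrender if $k=0$, War$(j,q)$ if $k\ge1$ and $Y\ge y$, and Resist otherwise. By~\eqref{eq:none} and Lemma~\ref{lem:impl}, the attack is deterrable provided that $C\le\E[Y\ell(T)]$.

Let $\alpha$ be the probability of War. Since $N>c/(12\g v)$, Lemma~\ref{lem:tail} applies and gives $\alpha=\g^{(1-\delta/2)^2+o(1)}-\eps^N$. The term $\eps^N$ is exponentially small in $1/\g$. Thus $\alpha/\g\to\infty$, and so $\alpha H\to\infty$. A War has at most $j+1$ counterattacks, and the other plans have at most one. Resist causes no loss, and $Y>0$ when $k=0$. Therefore
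\begin{equation}\label{eq:warbudget}
C\le c+\alpha H,\qquad\E[Y\ell(T)]\ge\alpha\,y\bar\ell .
\end{equation}
Let $\rho=(1-\delta/2)(1+\delta)$, which exceeds $1$. We claim that
\begin{equation}\label{eq:claim}
y\bar\ell\ge(\rho-o(1))H .
\end{equation}
Given the claim, \eqref{eq:warbudget} yields $\E[Y\ell(T)]-C\ge(\rho-1-o(1))\alpha H-c\to\infty$, as required. We prove the claim in two subcases.

\smallskip
\noindent(Case 2a: $V\le\g^{-2}$.) We have
\[
yw\ge\rho\sqrt{\frac{2\lambda LV}{v}}\sqrt{\frac{vW}{8\lambda L}}=\rho\,\frac{\sqrt{VW}}{2}.
\]
Also $2\g V/\sqrt{VW}\le2/\sqrt W\to0$, so $H+2\g V\le(1+o(1))\sqrt{VW}/2$. By~\eqref{eq:price}, $q\ge(1-o(1))\,2H/\sqrt{VW}$. Multiplying the two bounds gives $y\bar\ell\ge qyw\ge(\rho-o(1))H$.

\smallskip
\noindent(Case 2b: $V>\g^{-2}$.) By~\eqref{eq:price}, $\phi(\tau+1)\le\phi(\tau)\le W/V+2\g\to0$. Both outcomes of the War therefore eventually cause a loss of at least $v/2$, so $\bar\ell\ge v/2$. Moreover $y\ge z\sqrt{\lambda/v}\,/\g$ and $z\to\infty$. Hence $y\bar\ell/W\to\infty$, and~\eqref{eq:claim} follows from $H\le W$.
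\end{proof}

Moroz et al.\ remark that their single-victim argument works equally well if the price stays constant and reorgs become more expensive. With many victims, the two assumptions give different answers.

\begin{theorem}[Constant price]\label{thm:cost}
Let readiness be independent, with any $\eps\in(0,1)$. Modify the model so that $\phi\equiv1$ and the reorg at time $t$ costs $c_t>0$, where $c_t\le c_{t+1}\le mc_t$ for a constant $m$. Then for every $r$, attacks on sufficiently many victims are not deterrable.
\end{theorem}
\begin{proof}
Let $C$ be the expected total cost of the counterattacks. The proof of Lemma~\ref{lem:pivot} is unchanged, and now $\ell(T)=w\mathbf 1\{T\text{ odd}\}$. Implied constants below do not depend on $N$, the protocol or the equilibrium. By~\eqref{eq:Yind} we have $\E Y^4=O(N^2)$, so H\"older's inequality gives
\begin{equation}\label{eq:holder}
c_1(1-F)\le C\le w\,(\E Y^4)^{1/4}F^{3/4}=O(\sqrt N)\,F^{3/4}.
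\end{equation}
Hence $F=\Omega(N^{-2/3})$. It follows that $C=O(\sqrt N F^{-1/4})F=O(N^{2/3})F$, and also that $c_0=O(N^{2/3})F$. Every attack after the first follows a counterattack and costs at most $m$ times as much. Therefore
\[
\pi\ge VF-c_0-mC\ge\big(Nv-O(N^{2/3})\big)F,
\]
which is positive for large $N$.
\end{proof}

The same estimate shows that Theorem~\ref{thm:sharp}(b) cannot be achieved without wars. In any equilibrium of the original model with $T\le2$ almost surely, we again have $\ell(T)=w\mathbf 1\{T\text{ odd}\}$, so~\eqref{eq:holder} holds with $c_1=c$. Then $\pi=\phi(1)VF-c$ is positive for large $N$, whatever the value of $r$.

\subsection{Modeling Assumptions}

\subsubsection{Readiness is learned when the attack occurs}
Unreadiness stands for any obstacle that appears at the moment of attack and that others cannot verify, such as a failed monitor, illiquid funds, or a refusal by management. Since it is drawn after the attack, earlier announcements cannot reveal it. As in~\cite{Moroz}, nobody is bound before the attack to pay for a counterattack.

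\subsubsection{A counterattack restores every payment}
Extending the original chain restores all of the payments on it. The victims might try instead to build a new chain that restores only the payments of contributors. The attacker can prevent this by making the $N$ payments outputs of a single transaction, which any chain must include whole or omit.

\subsubsection{The protocol has wide powers}
Mediators and binding contracts make the lower bounds stronger. In particular, the bounds cover games in which victims counterattack on their own, take turns, or pool hashrate round by round. The upper bounds use these powers: signatures are binding, and no victim can counterattack outside the protocol. They show that the lower bounds are tight within the class we have defined. With weaker institutions, a larger reputation cost may be needed.

\section{Discussion}\label{sec:discussion}

\paragraph{The obstacle is free riding.}
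Under the hypotheses of Lemma~\ref{lem:public}, an attack on any number of victims is deterrable if readiness is observable. The example after Corollary~\ref{cor:total} satisfies these hypotheses. In that example, there is almost always a victim who could counterattack and who would rather pay the whole cost than accept the theft. The attack is profitable because the others cannot tell which victim that is.

\paragraph{A stable price helps one victim and hurts many.}
The condition $r>\g v$ is easiest to meet when reorgs have little effect on the price, and Moroz et al.\ report attacks after which the price did not fall. Theorems~\ref{thm:sharp} and~\ref{thm:cost} show that this is a difficult case for a group. A falling price lets the victims shrink the prize before conceding it, and this becomes expensive as $\g\to0$.

\paragraph{Escaping the bounds requires changing the rules.}
Our lower bounds do not cover a defense fund that is paid for in advance, audits of readiness, penalties for silence, or settlements with the attacker. Where the bounds apply, protecting many recipients requires leaving the model in some such way. Better communication among the victims after the attack is already covered, and is not enough.

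\section{Conclusion}\label{sec:conclusion}

We have determined how far the deterrence result of Moroz et al.\ extends to many victims whose readiness is private and who must fund their defense voluntarily after the attack. With a $\mathrm{Beta}(a,b)$ rate of readiness, $b\ge1$, and small enough payments, no reputation cost deters all attacks. With independent readiness, $\eps\le\min\{1/2,c/v\}$ and a linear price path, the best protocols need a reputation cost of order $(\g\ln(1/\g))^{-1/2}$, and we have identified the leading constant.

Two questions remain. The first is whether the threshold $r^*$ can be attained when contracts are unenforceable and any victim may counterattack alone. The second is how the bounds change when the miners whose blocks are orphaned act strategically, since each reorg then creates new stakeholders on both sides of the dispute.

\begin{thebibliography}{99}

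\bibitem{ANS} N.~I. Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{Journal of Economic Theory} 92, 2000.

\bibitem{ADESS} D.~Aronoff and I.~Ardis. ADESS: A proof-of-work protocol to deter double-spend attacks. arXiv:2309.14551, 2023.

\bibitem{Bonneau} J.~Bonneau. Why buy when you can rent? Bribery attacks on Bitcoin consensus. \emph{3rd Workshop on Bitcoin and Blockchain Research}, 2016.

\bibitem{Budish} E.~Budish. The economic limits of Bitcoin and the blockchain. NBER Working Paper 24717, 2018.

\bibitem{CR} G.~Chamberlain and M.~Rothschild. A note on the probability of casting a decisive vote. \emph{Journal of Economic Theory} 25, 1981.

\bibitem{Che} Y.-K. Che, J.~Huang and W.~Lim. First they came for the others: A theory of divide-and-conquer. arXiv:2607.12371, 2026.

\bibitem{Diekmann} A.~Diekmann. Volunteer's dilemma. \emph{Journal of Conflict Resolution} 29, 1985.

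\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Volume~I, third edition. Wiley, 1968.

\bibitem{Gans} J.~S. Gans and H.~Halaburda. ``Zero cost'' majority attacks on permissionless blockchains. arXiv:2308.06568, 2023.

\bibitem{GP} E.~J. Green and R.~H. Porter. Noncooperative collusion under imperfect price information. \emph{Econometrica} 52, 1984.

\bibitem{Guth} W.~G\"uth and M.~Hellwig. The private supply of a public good. \emph{Journal of Economics}, Supplement 5, 1986.

\bibitem{Hellwig} M.~F. Hellwig. Public-good provision with many participants. \emph{Review of Economic Studies} 70, 2003.

\bibitem{MP} G.~J. Mailath and A.~Postlewaite. Asymmetric information bargaining problems with many agents. \emph{Review of Economic Studies} 57, 1990.

\bibitem{Moroz} D.~J. Moroz, D.~J. Aronoff, N.~Narula and D.~C. Parkes. Double-spend counterattacks: Threat of retaliation in proof-of-work systems. arXiv:2002.10736, 2020.

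\bibitem{Nakamoto} S.~Nakamoto. Bitcoin: A peer-to-peer electronic cash system. 2008.

\bibitem{Newman} S.~H. Newman. Decentralization cheapens corruptive majority attacks. arXiv:2310.01546, 2023.

\bibitem{Xi} J.~Xi and H.~Xie. Strength in numbers: Robust mechanisms for public goods with many agents. arXiv:2101.02423, 2021.

\end{thebibliography}

\end{document}
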